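\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\m}{\overline{m}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\ev}{\mathrm{e}}
\newcommand{\od}{\mathrm{o}}
\newcommand{\ud}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\bar}{\overline}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\step}[1]{\par\medskip\noindent\emph{Step #1.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

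\begin{document}

\title{A saddle-point formula for the mutual information in the assortative stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the assortative stochastic block model with two communities and bounded average degree. Dominguez and Mourrat showed that its limit mutual information, if it exists, is given by a critical value of an explicit functional on measures. We ask what kind of critical point is involved, and prove that it is a global saddle point: it maximizes the functional over the even part of the measure and minimizes it over the odd part. This yields a variational formula for the limit mutual information, for all community proportions, degrees and signal strengths. We also settle whether the plain supremum formula of the disassortative case remains valid. It does so only for balanced communities without side information, and only up to a threshold that lies strictly below the Kesten--Stigum threshold.
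\end{abstract}

\section{Introduction}

\subsection{Informal summary of the main results}

Fix $p\in(0,1)$, let $P^*:=p\delta_1+(1-p)\delta_{-1}$, and write $\m:=2p-1$ for its mean. Each of $N$ nodes receives an independent label $\sigma_i^*$ with law $P^*$. Given the labels, the graph $\mathbf G_N$ contains each edge $\{i,j\}$ independently with probability
\begin{equation}\label{e.model}
\frac{c+\Delta\sigma_i^*\sigma_j^*}{N}.
\end{equation}
Unless stated otherwise the model is \emph{assortative}, meaning that $0<\Delta<c$, and we set $\theta:=\Delta/c$. We are interested in the limit of $N^{-1}I(\mathbf G_N;\sigma^*)$, or equivalently in the limit of an associated free energy.

Dominguez and Mourrat \cite{DMcrit} proved that the limit free energy, if it exists, is the value of an explicit functional $\Par$ at one of its critical points. The argument of $\Par$ is a probability measure on $[-1,1]$, which stands for the law of the posterior mean of a label. When $\Delta<0$, this critical point is a global maximum \cite{CKPZ, DM}. When $\Delta>0$, the same identity is examined in \cite[Section~7]{DMcrit} for a bipartite variant, and is left undecided for the model \eqref{e.model}. The Hopf formula that governs dense models \cite{CMX} is excluded by \cite{KM}, and the discussion around \cite[(1.49)]{DM} ends with no other candidate.

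The question of this paper is the following: \emph{what is the shape of $\Par$ around the critical point that the model selects?} The answer involves the reflection $x\mapsto -x$, even though this is not a symmetry of the model when $p\ne 1/2$. Split a measure into its even and odd parts, $\nu=\nu^\ev+\nu^\od$. Our first result says that the critical point is a strict global maximum in $\nu^\ev$ and a strict global minimum in $\nu^\od$, and that the free energy converges to
\begin{equation}\label{e.informal}
\sup_{\nu^\ev}\inf_{\nu^\od}\Par(\nu^\ev+\nu^\od)=\inf_{\nu^\od}\sup_{\nu^\ev}\Par(\nu^\ev+\nu^\od).
\end{equation}
The two parts vary independently, so their sum is a signed measure. A Fourier representation gives a meaning to $\Par$ on such measures.

Our second result says when the limit is also the supremum of $\Par$ over probability measures. This never happens when $p\neq1/2$. When $p=1/2$, it happens up to a threshold located strictly inside the region $\Delta^2<c$, where the communities cannot be detected. If $\theta\le 1/2$, the exact condition is
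\begin{equation*}
c\le \frac{\Lambda(\theta)}{\Lambda(\theta^2)},\qquad\text{where}\qquad \Lambda(z):=(1+z)\log(1+z)-z.
\end{equation*}
The supremum formula therefore predicts a phase transition that does not take place.

The form of \eqref{e.informal} is suggested by the quadratic part of $\Par$, which is concave in the even moments of $\nu$ and convex in the odd ones. For finite-dimensional Hamilton--Jacobi equations with such a splitting, expressions of this type bound the solution from below and from above \cite{BF}, but they need not agree. Nor can a minimax theorem be applied, since $\Par$ is in general not concave in $\nu^\ev$.

The limit mutual information of the balanced assortative model was identified by Yu and Polyanskiy \cite{YP}, following \cite{ACGP, MNS}. They show that the belief propagation recursion has at most one non-trivial fixed point when the prior and the side information are symmetric. Unbalanced communities were studied with the cavity method in \cite{ZMN}, and in the limit of large degree in \cite{MX}. To identify the limit we need a uniqueness statement without symmetry, and we read it off from the saddle-point property.

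Our main tool is a Hilbert space in which the two operations that make up belief propagation are simple. Combining independent observations is a multiplication operator, and passing through an edge is diagonal in a basis of Meixner--Pollaczek polynomials. The odd part of a measure affects only the phase of the multiplier, so all norm estimates depend on the even part alone. Several ingredients are classical. The multiplier is the Hellinger transform of an experiment \cite{Tor}; it is a familiar tool for symmetric channels in coding theory \cite[Chapter~4]{RU}, and its value at the origin drives the contraction argument of \cite{ACGP}. We also use a linear estimator in the spirit of \cite{EKPS}, an analogue of Picone's ground-state inequality, and the comparison with trees used in \cite{MNS, MX}. The argument relies on the specific kernel \eqref{e.model}, and we make no claim about other block models.

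\subsection{Precise statement of the main results}

We work with the enriched model of \cite{DM, DMcrit}. Let $\M_+$ be the set of finite non-negative measures on $[-1,1]$, and $\M_p$ the subset of probability measures with mean $\m$. Given $t\ge0$ and $\mu\in\M_+$, the data consist of queries and their answers. There are $\mathrm{Poi}(t\binom N2)$ queries about independent uniform pairs $(i,j)\in\{1,\dots,N\}^2$; to such a query $q$ we attach $z_q(\sigma):=\sigma_i\sigma_j$. For each node $i$, there is also one query for each point $x$ of an independent Poisson process with intensity $N\mu$; to it we attach $z_q(\sigma):=\sigma_ix$. Each answer $G_q\in\{0,1\}$ equals $1$ with probability $(c+\Delta z_q(\sigma^*))/N$, independently. The free energy is
\begin{equation*}
\bar F_N(t,\mu):=\frac1N\E\log\int\prod_q\big(c+\Delta z_q(\sigma)\big)^{G_q}\Big(1-\frac{c+\Delta z_q(\sigma)}N\Big)^{1-G_q}\ud (P^*)^{\otimes N}(\sigma),
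\end{equation*}
and $\langle\cdot\rangle$ denotes the posterior expectation. The signal-to-noise ratio is
\begin{equation*}
\lambda:=tc\theta^2=t\Delta^2/c,
\end{equation*}
so that the Kesten--Stigum threshold is $\lambda=1$. For finite signed measures on $[-1,1]$, let
\begin{equation}\label{e.B}
B(\alpha,\eta):=\iint g(xy)\ud\alpha(x)\ud\eta(y),\qquad g(z):=(c+\Delta z)\log c-c+c\Lambda(\theta z).
\end{equation}
Given $\eta\in\M_+$, draw $\epsilon^*\sim P^*$ and then a Poisson process $\Pi$ with intensity $(c+\Delta\epsilon^*x)\ud\eta(x)$. We write $\Gamma(\eta)\in\M_p$ for the law of
\begin{equation}\label{e.Gamma}
\E[\epsilon^*\mid\Pi]=\tanh\Big(\artanh\m-\Delta\int x\ud\eta(x)+\sum_{x\in\Pi}\artanh(\theta x)\Big),
\end{equation}
and we set $\Gamma_{t,\mu}(\nu):=\Gamma(\mu+t\nu)$ for $\nu\in\M_p$. This is the definition in \cite[(1.50)]{DM}; the factor $e^{-\epsilon\m}$ in \cite[(1.6)]{DMcrit} should be read accordingly.

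We will use the following facts from \cite[(1.21), Lemmas 2.1, 2.3, 3.1 and Remark 3.2]{DM}. For some $C<+\infty$ and all $t\ge0$ and $\mu,\eta\in\M_+$,
\begin{gather}
N^{-1}I(\mathbf G_N;\sigma^*)=\tfrac12B(P^*,P^*)-\bar F_N(1,0)+o(1),\label{e.MI}\\
\partial_t\bar F_N(t,\mu)=\tfrac12\E\, g(\langle\sigma_1\sigma_2\rangle)+O(N^{-1}),\qquad |\bar F_N(t,\mu+\eta)-\bar F_N(t,\mu)|\le C\eta[-1,1].\label{e.der}
\end{gather}
Moreover, $\psi(\mu):=\lim_N\bar F_N(0,\mu)$ exists, $\psi(0)=0$, and the derivative of $\psi$ at $\mu$ in the direction $\eta$ is $B(\Gamma(\mu),\eta)$. The functional of \cite{DMcrit} is
\begin{equation}\label{e.P}
\Par_{t,\mu}(\nu):=\psi(\mu+t\nu)-\frac t2B(\nu,\nu).
\end{equation}

We now extend it to signed measures. For $k\in\R$ and $x\in[-1,1]$, let
\begin{equation*}
\chi_k(x):=(1+x)^{\frac{1+ik}2}(1-x)^{\frac{1-ik}2},\qquad \Phi_\eta(k):=c\int\big(1+ik\theta x-\chi_k(\theta x)\big)\ud\eta(x),
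\end{equation*}
with $\chi_k(\pm1)=0$. Lemma~\ref{l.psi} will show that for $\eta\in\M_+$,
\begin{equation}\label{e.psi}
\psi(\eta)=B(P^*,\eta)-\int_\R\chi_k(\m)\big(1-e^{-\Phi_\eta(k)}\big)w(k)\ud k,\qquad w(k):=\frac1{2(1+k^2)\cosh(\pi k/2)}.
\end{equation}
Write $\eta^\ev$ and $\eta^\od$ for the even and odd parts of a signed measure $\eta$ under $x\mapsto-x$. Since $\chi_k(-x)=\bar{\chi_k(x)}$, the function $\Phi_{\eta^\ev}$ is real and $\Phi_{\eta^\od}$ is imaginary. If $\eta^\ev\ge0$, then $|e^{-\Phi_\eta}|\le1$, and we take \eqref{e.psi} as the definition of the real number $\psi(\eta)$. In this way, $\Par_{t,\mu}(\nu^\ev+\nu^\od)$ is defined for all $\nu^\ev$ and $\nu^\od$ in the respective sets
\begin{align*}
\M^\ev&:=\{\text{even probability measures on }[-1,1]\},\\
\M^\od_p&:=\{\text{odd finite signed measures on $[-1,1]$ with first moment }\m\}.
\end{align*}

\begin{theorem}\label{t.saddle}
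Let $0<\Delta<c$, $p\in(0,1)$, $t>0$ and $\mu\in\M_+$. The map $\Gamma_{t,\mu}$ has a fixed point $\nu_*\in\M_p$ such that, for all $\nu^\ev\in\M^\ev\setminus\{\nu_*^\ev\}$ and $\nu^\od\in\M_p^\od\setminus\{\nu_*^\od\}$,
\begin{equation}\label{e.saddle}
\Par_{t,\mu}(\nu^\ev+\nu_*^\od)<\Par_{t,\mu}(\nu_*)<\Par_{t,\mu}(\nu_*^\ev+\nu^\od).
\end{equation}
The free energy converges to $\Par_{t,\mu}(\nu_*)$, and therefore
\begin{equation}\label{e.formula}
\lim_{N\to+\infty}\bar F_N(t,\mu)=\sup_{\nu^\ev\in\M^\ev}\ \inf_{\nu^\od\in\M^\od_p}\Par_{t,\mu}(\nu^\ev+\nu^\od)=\inf_{\nu^\od\in\M_p^\od}\ \sup_{\nu^\ev\in\M^\ev}\Par_{t,\mu}(\nu^\ev+\nu^\od).
\end{equation}
\end{theorem}

By \eqref{e.MI}, and with $\nu=\nu^\ev+\nu^\od$, the result for the original model reads
\begin{equation*}
\lim_{N\to+\infty}\frac{I(\mathbf G_N;\sigma^*)}N=\inf_{\nu^\ev}\sup_{\nu^\od}\Big\{\int_\R\chi_k(\m)\big(1-e^{-\Phi_\nu(k)}\big)w(k)\ud k+\frac12B(\nu-P^*,\nu-P^*)\Big\}.
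\end{equation*}
If $p=1/2$ and $\mu$ is even, the uniqueness of the saddle point forces $\nu_*^\od=0$. The limit free energy is then the maximum of $\Par_{t,\mu}$ over even probability measures, and signed measures are not needed.

We say that the pair $(p,\mu)$ is \emph{degenerate} if $p=1/2$ and $\mu$ is a multiple of $\delta_0$, possibly zero. In this case the communities are balanced and the side information is useless. We also set
\begin{equation*}
t_0:=\frac{\Lambda(\theta)}{c\Lambda(\theta^2)}.
\end{equation*}

\begin{theorem}\label{t.sup}
Let $0<\Delta<c$. There exists $t_*=t_*(c,\Delta)$, with $t_0/4\le t_*\le t_0<c/\Delta^2$, such that for all $p\in(0,1)$, $t>0$ and $\mu\in\M_+$, the identity
\begin{equation}\label{e.sup}
\lim_{N\to+\infty}\bar F_N(t,\mu)=\sup_{\nu\in\M_p}\Par_{t,\mu}(\nu)
\end{equation}
holds if and only if $(p,\mu)$ is degenerate and $t\le t_*$. If $\theta\le1/2$, then $t_*=t_0$. Finally, if $(p,\mu)$ is not degenerate or if $\lambda>1$, then $\nu_*$ is not even a local maximum of $\Par_{t,\mu}$ on $\M_p$ for the total variation distance.
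\end{theorem}

We do not compute $t_*$ for $\theta>1/2$. Some restriction on $\theta$ is necessary, since $t_*<t_0$ when $\theta$ is close to $1$; see Remark~\ref{r.theta}.

\subsection{Organization of the paper}

Section~\ref{s.fourier} sets up the Hilbert space and proves \eqref{e.psi}. Section~\ref{s.stab} contains the main estimate, a bound on the operators that appear when $\Par_{t,\mu}$ is expanded around a fixed point. From it we deduce \eqref{e.saddle} in Section~\ref{s.saddle}. Section~\ref{s.limit} identifies the limit free energy and completes the proof of Theorem~\ref{t.saddle}. Theorem~\ref{t.sup} is proved in Section~\ref{s.sup}.

\section{Fourier representation of the functional}\label{s.fourier}

In this section we express $\Gamma$, $B$ and $\psi$ through the transform
\begin{equation*}
\widehat\nu(k):=\int\chi_k(x)\ud\nu(x).
\end{equation*}
Since $\chi_k(\tanh h)=\sech(h)e^{ikh}$, the function $\widehat\nu$ determines the restriction of $\nu$ to $(-1,1)$. If $\nu\in\M_p$, it therefore determines $\nu$.

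\subsection{The fixed point operator}

\begin{lemma}\label{l.transform}
For every $\eta\in\M_+$, we have $\widehat{\Gamma(\eta)}(k)=\chi_k(\m)e^{-\Phi_\eta(k)}$. The map $\Gamma$ is weakly continuous.
\end{lemma}

\begin{proof}
Let $\E_0$ denote the expectation under which $\Pi$ is a Poisson process with intensity $c\eta$. With respect to this law, the law of $\Pi$ on the event $\{\epsilon^*=\pm1\}$ has density $Z_\pm/2$, where
\begin{equation*}
Z_\pm:=(1\pm\m)\,e^{\mp\Delta\int x\ud\eta}\prod_{x\in\Pi}(1\pm\theta x).
\end{equation*}
The random variable $X$ in \eqref{e.Gamma} satisfies $1\pm X=2Z_\pm/(Z_++Z_-)$. Hence
\begin{equation*}
\E\chi_k(X)=\E_0Z_+^{\frac{1+ik}2}Z_-^{\frac{1-ik}2}=\chi_k(\m)\,e^{-ik\Delta\int x\ud\eta}\,\E_0\prod_{x\in\Pi}\chi_k(\theta x)=\chi_k(\m)e^{-\Phi_\eta(k)}.
\end{equation*}
The continuity of $\Gamma$ follows, because $\chi_k$ is continuous, $\M_p$ is compact, and the transform is injective on $\M_p$.
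\end{proof}

In particular, $\delta_0$ is a fixed point of $\Gamma_{t,\mu}$ exactly when $(p,\mu)$ is degenerate. Moreover, every fixed point $\nu$ satisfies
\begin{equation}\label{e.modulus}
|\widehat\nu|\le e^{-t\Re\Phi_\nu}.
\end{equation}
We also record a standard monotonicity argument.

\begin{lemma}\label{l.monotone}
The iterates $\nu_n^-:=\Gamma_{t,\mu}^n(\delta_{\m})$ and $\nu_n^+:=\Gamma_{t,\mu}^n(P^*)$ converge weakly to fixed points of $\Gamma_{t,\mu}$.
\end{lemma}

\begin{proof}
Suppose that $\nu\le\nu'$ in the convex order, and use Strassen's theorem to couple $x\sim\nu$ and $x'\sim\nu'$ so that $\E[x'\mid x]=x$. In a Poisson process with intensity $t(c+\Delta\epsilon^*x')\ud\nu'(x')$, replace each point by an independent sample from the law of $x$ given $x'$. This does not require knowledge of $\epsilon^*$, and it produces a Poisson process with intensity $t(c+\Delta\epsilon^*x)\ud\nu(x)$. By Jensen's inequality, $\Gamma_{t,\mu}(\nu)\le\Gamma_{t,\mu}(\nu')$. As $\delta_{\m}$ and $P^*$ are the least and greatest elements of $\M_p$, both sequences are monotone. Their moments therefore converge, and the limits are fixed points by Lemma~\ref{l.transform}.
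\end{proof}

\subsection{The Hilbert space}

Applying $1-\partial_h^2$ to the identity $\sech h=\int e^{ikh}(2\cosh(\pi k/2))^{-1}\ud k$ shows that the probability measure
\begin{equation*}
\mathrm d\varpi(k):=\frac{1+k^2}{4\cosh(\pi k/2)}\ud k=\frac12(1+k^2)^2w(k)\ud k
\end{equation*}
has characteristic function $\sech^3$. The same identity gives
\begin{equation}\label{e.second}
2\int\frac{\chi_k(x)}{1+k^2}\ud\varpi(k)=1-x^2.
\end{equation}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of the complex space $L^2(\varpi)$. For $x=\tanh h$, define
\begin{equation*}
e_x(k):=\cosh^3(h)e^{ikh}=\sum_{n\ge0}x^np_n(k).
\end{equation*}
The series converges in $L^2(\varpi)$, since $x\mapsto e_x$ extends holomorphically to the unit disc, on which $|\Im h|<\pi/4$. The coefficient $p_n$ is a polynomial of degree $n$; up to normalization, it is a Meixner--Pollaczek polynomial \cite[Section~9.7]{KLS}. We have $p_0=1$ and $\bar{p_n}=(-1)^np_n$. The addition formula for $\cosh$ gives, for $x,y\in(-1,1)$,
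\begin{equation}\label{e.coherent}
(e_x,e_y)=\frac1{(1-xy)^3},\qquad\chi_k(y)e_x(k)=\frac{(1-y^2)^2}{(1+xy)^3}\,e_{\frac{x+y}{1+xy}}(k).
\end{equation}
By the first identity, the $p_n$ are orthogonal and $\|p_n\|^2=\binom{n+2}2$. They form a basis because $\varpi$ has exponential tails. Let $\D$ be the self-adjoint operator defined by $\D p_n=np_n$. It maps real polynomials to real polynomials, and $s^\D e_x=e_{sx}$ for $s\in(0,1]$.

Since $\partial_x^2\chi_k(x)=-(1+k^2)e_x(k)$, we have for every $x\in[-1,1]$ that
\begin{equation}\label{e.u}
u_x(k):=\frac{1+ikx-\chi_k(x)}{1+k^2}=\sum_{n\ge0}\frac{x^{n+2}}{(n+1)(n+2)}p_n(k).
\end{equation}
Write $u_\eta:=\int u_x\ud\eta(x)$. Using $\Lambda(z)=\sum_{n\ge2}(-z)^n/(n(n-1))$, we obtain
\begin{equation}\label{e.u.props}
\int u_x\ud\varpi=\frac{x^2}2,\qquad\int u_xu_y\ud\varpi=\frac{\Lambda(xy)}2,\qquad\Phi_\eta=c\theta^2(1+k^2)\,\theta^\D u_\eta.
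\end{equation}
If $\alpha$ has zero mass and zero first moment, the affine part of $g$ does not contribute to \eqref{e.B}, so
\begin{equation}\label{e.B.u}
B(\alpha,\eta)=2c\theta^2\int u_\alpha\,\theta^\D u_\eta\ud\varpi.
\end{equation}
For $\nu\in\M_p$ we have $u_{P^*-\nu}=\widehat\nu/(1+k^2)$, and \eqref{e.B.u} becomes
\begin{equation}\label{e.B.hat}
B(P^*-\nu,\eta)=\int\widehat\nu\,\Phi_\eta\,w\ud k.
\end{equation}

\begin{lemma}\label{l.psi}
The identity \eqref{e.psi} holds for every $\eta\in\M_+$.
\end{lemma}

\begin{proof}
By \eqref{e.B.hat} and Lemma~\ref{l.transform},
\begin{equation*}
\frac{\mathrm d}{\mathrm ds}\psi(s\eta)=B(\Gamma(s\eta),\eta)=B(P^*,\eta)-\int\chi_k(\m)e^{-s\Phi_\eta}\Phi_\eta\,w\ud k.
\end{equation*}
It remains to integrate over $s\in[0,1]$.
\end{proof}

\section{Stability of the fixed points}\label{s.stab}

In this section we prove the estimate on which both theorems rest. For a bounded function $M:\R\to[0,+\infty)$, let
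\begin{equation*}
\rho(M):=\sup_{\|v\|\le1}\int M\,|\theta^{\D/2}v|^2\ud\varpi
\end{equation*}
be the norm of the operator $\theta^{\D/2}M\theta^{\D/2}$. The map $\rho$ is increasing, convex and homogeneous, and $\rho(M)\le\sup M$. By an \emph{exponent} we mean a function of the form
\begin{equation*}
\phi(k)=\Re\Phi_\eta(k)+\frac r2(1+k^2),\qquad\eta\in\M_+,\quad r\ge0.
\end{equation*}
Exponents form a convex cone, on which we define the linear function
\begin{equation*}
\gamma(\phi):=2\int\frac{\phi}{1+k^2}\ud\varpi=c\theta^2\int x^2\ud\eta(x)+r.
\end{equation*}
Since $\Re\chi_k(z)\le\sqrt{1-z^2}\le1-z^2/2$, every exponent satisfies
\begin{equation}\label{e.lower}
\phi(k)\ge\phi(0)\ge\gamma(\phi)/2.
\end{equation}

\begin{proposition}\label{p.stab}
Let $t>0$, let $\nu\ne\delta_0$ be a fixed point of $\Gamma_{t,\mu}$, and set $\phi:=t\Re\Phi_\nu$. Then $\gamma(\phi)\ge\lambda-1$. Moreover, for every exponent $\phi'$ with $\gamma(\phi')\ge\lambda-1$,
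\begin{equation}\label{e.stab}
\lambda\,\rho\Big(\int_0^12(1-s)e^{-(1-s)\phi-s\phi'}\ud s\Big)<1.
\end{equation}
In particular, $\lambda\rho(e^{-\phi})<1$.
\end{proposition}

When $tc\ge2\lambda-1$, this will follow from a Schur test. When $tc<2\lambda-1$, the function $\phi$ has a limited range, and we use a ground-state inequality instead.

\subsection{A Schur test}

\begin{lemma}\label{l.linear}
For every exponent $\phi$, there is a symmetric random variable $Y\in(-1,1)$ with $\E\chi_k(Y)=e^{-\phi(k)}$. It satisfies
\begin{equation}\label{e.linear}
2\int\frac{e^{-\phi}}{1+k^2}\ud\varpi=\E(1-Y^2)\le\frac1{1+\gamma(\phi)},
\end{equation}
and the inequality is strict if $\gamma(\phi)>0$.
\end{lemma}

\begin{proof}
We may assume that $\eta$ is even. Let $\epsilon^*$ be a uniform sign. We observe a Poisson process $\Pi$ with intensity $(c+\Delta\epsilon^*x)\ud\eta(x)$, together with $W:=r\epsilon^*+\sqrt rZ$ for an independent standard Gaussian $Z$. Let $Y$ be the posterior mean of $\epsilon^*$. In the proof of Lemma~\ref{l.transform}, the new observation multiplies $Z_\pm$ by $e^{\pm W-r/2}$, with $W$ centered under $\E_0$. It thus multiplies the transform by $e^{-r(1+k^2)/2}$, so that $\E\chi_k(Y)=e^{-\phi(k)}$. The equality in \eqref{e.linear} is now \eqref{e.second}.

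Write $\gamma:=\gamma(\phi)$. Given $\epsilon^*$, the statistic $S:=W+\sum_{x\in\Pi}\theta x$ has mean $\gamma\epsilon^*$ and variance $\gamma$. Therefore
\begin{equation*}
\E(1-Y^2)=\E(\epsilon^*-Y)^2\le\E\Big(\epsilon^*-\frac S{1+\gamma}\Big)^2=\frac1{1+\gamma}.
\end{equation*}
If $\gamma>0$, then $S$ is unbounded while $Y$ is bounded, so the inequality is strict.
\end{proof}

\begin{lemma}\label{l.schur}
Suppose that $\lambda>1$ and $tc\ge2\lambda-1$. Every exponent $\phi$ with $\gamma(\phi)\ge\lambda-1$ satisfies $\lambda\rho(e^{-\phi})<1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l.linear} and continuity, there is $s\in(0,1)$ such that the variable $Y$ associated with $s\phi$ satisfies $\E(1-Y^2)=1/\lambda$. Since $e^{-\phi}\le e^{-(1-s)\phi(0)}e^{-s\phi}$ and $\phi(0)>0$, it suffices to show that $\rho(e^{-s\phi})\le1/\lambda$. Let $q:=\E Y^2=1-1/\lambda$. The assumption $tc\ge2\lambda-1$ says that $q\le\theta^{-2}-1$.

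Consider the positive kernel on $(-\theta,\theta)$ given by
\begin{equation*}
K\zeta(x):=\E\Big[\frac{(1-Y^2)^2}{(1+xY)^3}\,\zeta\Big(\theta\frac{x+Y}{1+xY}\Big)\Big],
\end{equation*}
and take $\zeta(x):=(\theta^2-x^2)^{-1}\ge1$. By the symmetry of $Y$ and the bound $\E Y^2(1-Y^2)\le q(1-q)$,
\begin{equation*}
K\zeta(x)=\frac1{\theta^2(1-x^2)}\E\frac{1-Y^2}{1-x^2Y^2}\le\frac{1-q}{\theta^2(1-x^2)}\Big(1+\frac{qx^2}{1-x^2}\Big).
\end{equation*}
The last factor is at most
\begin{equation*}
1+\frac{(1-\theta^2)x^2}{\theta^2-x^2}=\theta^2(1-x^2)\zeta(x),
\end{equation*}
so $K\zeta\le\zeta/\lambda$. The total mass of $K^n(x,\cdot)$ is therefore at most $\lambda^{-n}\zeta(x)$. By \eqref{e.coherent},
\begin{equation*}
(\theta^\D e^{-s\phi})^ne_x=\int e_y\,K^n(x,\mathrm dy),
\end{equation*}
and this vector has norm $O(\lambda^{-n})$ for each $|x|<\theta$. The self-adjoint operator $T:=\theta^{\D/2}e^{-s\phi}\theta^{\D/2}$ satisfies $T^{n+1}=\theta^{\D/2}e^{-s\phi}(\theta^\D e^{-s\phi})^n\theta^{\D/2}$. Hence $\|T^ne_x\|=O(\lambda^{-n})$ for each $|x|<\sqrt\theta$. These vectors $e_x$ span a dense subspace, so the spectral theorem gives $\|T\|\le1/\lambda$.
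\end{proof}

\subsection{A ground-state inequality}

If $L$ is a symmetric diffusion operator with non-negative spectrum, Picone's inequality states that $L\ge La/a$ for every positive function $a$. The operator $\D$ acts instead by shifts in the imaginary direction. In the next lemma, the role of positivity is played by the absence of zeros in a strip.

\begin{lemma}\label{l.picone}
Let $\nu\ne\delta_0$ be a probability measure on $[-1,1]$, and for $s\in(0,1]$ let
\begin{equation*}
a_s(k):=1-\int\Re\chi_k(sx)\ud\nu(x).
\end{equation*}
For every polynomial $f$,
\begin{equation}\label{e.picone}
\log(1/\theta)\,\big(f,(\D+2)f\big)\ge\int|f|^2\log\frac{a_1}{a_\theta}\ud\varpi.
\end{equation}
\end{lemma}

\begin{proof}
By splitting $f$ into real and imaginary parts, we may assume that it is real. The proof has two steps. We first write the quadratic form of $\D$ as an integral over the line $\Im z=1$, and then shift the contour.
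\step{1: the quadratic form}
We claim that
\begin{equation}\label{e.form}
\big(f,(\D+\tfrac32)f\big)=\int|f(k+i)|^2w_1(k)\ud k,\qquad w_1(k):=\frac{k(k^2+4)}{8\sinh(\pi k/2)}.
\end{equation}
Applying $4-\partial_h^2$ to $\sech^2h=\int e^{ikh}k(2\sinh(\pi k/2))^{-1}\ud k$ shows that $\int e^{ikh}w_1\ud k=\frac32\sech^4h$. Let $f_1(k):=e^{ikh}$ and $f_2(k):=e^{ikh'}$. Since $\D e_y=y\partial_ye_y$ and $\int e_xe_y\ud\varpi=(1+xy)^{-3}$,
\begin{align*}
\int f_1\,(\D+\tfrac32)f_2\ud\varpi&=\frac{3\cosh(h-h')}{2\cosh^4(h+h')}\\
&=\int\frac{f_1(k+i)f_2(k-i)+f_1(k-i)f_2(k+i)}2\,w_1(k)\ud k.
\end{align*}
Differentiating in $h$ and $h'$ at the origin extends the equality of the two integrals to polynomials. This gives \eqref{e.form}.
\step{2: shifting the contour}
Fix $s\in(0,1)$ and $\epsilon>0$. With $h=\artanh(sx)$, the function
\begin{equation*}
A(z):=\epsilon+1-\int\frac{\cos(zh)}{\cosh h}\ud\nu(x)
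\end{equation*}
is entire, bounded on horizontal strips, and equal to $\epsilon+a_s$ on $\R$. If $|\Im z|\le1$, then $|\cos(zh)|\le\cosh h$, so $\Re A(z)\ge\epsilon$. It follows that
\begin{equation*}
F(z):=\frac{1+z^2}{4\cosh(\pi z/2)}\cdot\frac{iz-1}2\cdot\frac{A(z-2i)}{A(z)}f(z)^2
\end{equation*}
is holomorphic near the strip $0\le\Im z\le1$, the singularity at $i$ being removable. It also decays exponentially in this strip. As $A(k-i)=\bar{A(k+i)}$, we have $|F(k+i)|=|f(k+i)|^2w_1(k)$. Cauchy's theorem and \eqref{e.form} give
\begin{equation*}
\int\Re F(k)\ud k\le\big(f,(\D+\tfrac32)f\big).
\end{equation*}
For real $k$, expanding $\cos((k-2i)h)$ and using $s\partial_sh=\sinh h\cosh h$ yields
\begin{align*}
\Re\Big(\frac{ik-1}2A(k-2i)\Big)&=-\frac{A(k)}2+\int\sinh h\,\big(\tanh h\cos(kh)+k\sin(kh)\big)\ud\nu(x)\\
&=-\frac{A(k)}2+s\partial_sa_s(k).
\end{align*}
We conclude that
\begin{equation*}
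\int f^2\,s\partial_s\log(\epsilon+a_s)\ud\varpi\le\big(f,(\D+2)f\big).
\end{equation*}
We integrate this against $\mathrm ds/s$ over $[\theta,s_1]$, and then let $s_1\to1$ and $\epsilon\to0$. The limits are justified by the bounds $0<a_\theta(0)\le a_s\le2$, valid for $s\in[\theta,1]$.
\end{proof}

To apply this inequality, we need to compare the two functions on $[0,+\infty)$ defined by
\begin{equation*}
\ell(y):=\log\frac y{1-e^{-y}},\qquad V(y):=\int_0^12(1-s)e^{-(1-s)y}\ud s=\frac{2(1-(1+y)e^{-y})}{y^2}.
\end{equation*}
The function $\ell(y)-y/2=-\log\frac{\sinh(y/2)}{y/2}$ is non-increasing and vanishes at the origin.

\begin{lemma}\label{l.elem}
For every $y\ge0$, we have $\ell(y)\le\max\big(\frac32,\frac{7+y}6\big)(1-V(y))$.
\end{lemma}

\begin{proof}
For $y\ge2$, we have $1-(1+y)e^{-y}\le y/3$ and $e^y-1\ge3y$. Indeed, both hold at $y=2$ because $7<e^2<9$, and they persist by comparison of derivatives. Hence $V(y)\le\frac2{3y}$ and $\ell(y)\le\log y+\frac1{3y}$, so that
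\begin{equation*}
\frac{7+y}6(1-V(y))-\ell(y)\ge\frac{19}{18}+\frac y6-\frac4{3y}-\log y.
\end{equation*}
The right side has derivative $(y-2)(y-4)/(6y^2)$. Its minimum over $y\ge2$ is thus $\frac{25}{18}-\log4>0$. For $y\le2$, the concavity of $1-V$ and the bound $V(2)\le1/3$ give $1-V(y)\ge y/3\ge\frac23\ell(y)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.stab}]
Let $\gamma:=\gamma(\phi)=\lambda\int x^2\ud\nu>0$. By \eqref{e.second}, \eqref{e.modulus} and Lemma~\ref{l.linear},
\begin{equation*}
1-\frac\gamma\lambda=2\int\frac{\widehat\nu}{1+k^2}\ud\varpi\le\frac1{1+\gamma},
\end{equation*}
which gives $\gamma\ge\lambda-1$. Denote by $M$ the function inside \eqref{e.stab}. If $\lambda\le1$, then \eqref{e.stab} holds because $\sup M<1$. If $\lambda>1$ and $tc\ge2\lambda-1$, it follows from the convexity of $\rho$ and from Lemma~\ref{l.schur}, applied to each $(1-s)\phi+s\phi'$.

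Suppose now that $\lambda>1$ and $tc<2\lambda-1$, and set $\beta:=(\lambda-1)/2$. By \eqref{e.lower}, both $\phi$ and $\phi'$ are at least $\beta$. Since $\Re\chi_k\ge-\chi_0$, we also have $\phi\le2tc-\phi(0)\le2+7\beta$. With $y:=\phi-\beta$, this gives
\begin{equation}\label{e.range}
0\le y\le2+6\beta\qquad\text{and}\qquad M\le e^{-\beta}V(y).
\end{equation}
Let $H:=\log(1/\theta)\D-\log\lambda$. The operator inequalities that follow are between quadratic forms on polynomials. In the notation of Lemma~\ref{l.picone}, we have $\phi=tc\,a_\theta$, and $a_1\ge1-e^{-\phi}$ by \eqref{e.modulus}. That lemma therefore yields
\begin{equation*}
H\ge-\ell(\phi)\ge-\frac\beta2-\ell(y).
\end{equation*}
We also have $H\ge-\log\lambda$. We average these two bounds with weights $\kappa:=(\frac32+\beta)^{-1}$ and $1-\kappa$. Lemma~\ref{l.elem} and \eqref{e.range} ensure that $\kappa\ell(y)\le1-V(y)$, so
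\begin{equation*}
1+\beta+H\ge V(y)+\delta,
\end{equation*}
where
\begin{equation*}
\delta:=\beta-\frac{\kappa\beta}2-(1-\kappa)\log\lambda=\frac\lambda{\lambda+2}\Big(\frac{\lambda-\lambda^{-1}}2-\log\lambda\Big)>0.
\end{equation*}
Applying $e^x\ge e^{-\beta}(1+\beta+x)$ to the eigenvalues of $H$, and using $V\le1$, we obtain
\begin{equation*}
\lambda^{-1}\theta^{-\D}=e^H\ge e^{-\beta}\big(V(y)+\delta\big)\ge(1+\delta)M.
\end{equation*}
Testing this against $\theta^{\D/2}v$ for polynomials $v$ shows that $\lambda\rho(M)\le(1+\delta)^{-1}$.
\end{proof}

\section{The saddle-point property}\label{s.saddle}

In this section we fix $t>0$ and prove \eqref{e.saddle}. The starting point is an exact expansion of the functional around a fixed point.

\begin{lemma}\label{l.expansion}
Let $\nu$ be a fixed point of $\Gamma_{t,\mu}$, and let $\alpha$ be a signed measure with zero mass and zero first moment such that $(\nu+\alpha)^\ev\ge0$. Set $v:=\theta^{\D/2}u_\alpha$ and $\Psi_v:=\lambda(1+k^2)\theta^{\D/2}v$. Then $\Psi_v=t\Phi_\alpha$, and $\Par_{t,\mu}(\nu+\alpha)-\Par_{t,\mu}(\nu)$ is equal to
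\begin{align}
\mathcal R(v)&:=\int\widehat\nu\,\big(e^{-\Psi_v}-1+\Psi_v\big)w\ud k-\lambda\int v^2\ud\varpi\label{e.R1}\\
&\phantom{:}=\lambda^2\int M_v\,(\theta^{\D/2}v)^2\ud\varpi-\lambda\int v^2\ud\varpi,\label{e.R2}
\end{align}
where $M_v:=\widehat\nu\int_0^12(1-s)e^{-s\Psi_v}\ud s$.
\end{lemma}

\begin{proof}
The identity $\Psi_v=t\Phi_\alpha$ comes from \eqref{e.u.props}. Since $\widehat\nu=\chi_k(\m)e^{-\Phi_{\mu+t\nu}}$, the definitions \eqref{e.P} and \eqref{e.psi} give
\begin{equation*}
\Par_{t,\mu}(\nu+\alpha)-\Par_{t,\mu}(\nu)=\int\widehat\nu\,(e^{-t\Phi_\alpha}-1)w\ud k+tB(P^*-\nu,\alpha)-\frac t2B(\alpha,\alpha).
\end{equation*}
Now \eqref{e.R1} follows from \eqref{e.B.u} and \eqref{e.B.hat}, and \eqref{e.R2} from Taylor's formula.
\end{proof}

The last term in \eqref{e.R2} involves $v^2$ and not $|v|^2$. The function $v$ is real when $\alpha$ is even and imaginary when $\alpha$ is odd, and this is what produces the two signs in \eqref{e.saddle}.

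We call a fixed point $\nu$ \emph{relevant} if
\begin{equation}\label{e.relevant}
\lambda\int(1-x^2)\ud\nu(x)\le1.
\end{equation}
By Proposition~\ref{p.stab}, this means that $\nu\ne\delta_0$ or $\lambda\le1$.

\begin{proposition}\label{p.saddle}
Every relevant fixed point $\nu_*$ of $\Gamma_{t,\mu}$ satisfies \eqref{e.saddle}.
\end{proposition}

\begin{proof}
Let $\phi:=t\Re\Phi_{\nu_*}$. We apply Lemma~\ref{l.expansion} at $\nu_*$, with $\alpha=\nu^\od-\nu_*^\od$ or $\alpha=\nu^\ev-\nu_*^\ev$. In both cases $v$ is not constant. Otherwise, by \eqref{e.u}, all moments of $\alpha$ of order at least three would vanish, so $\alpha$ would be a multiple of $\delta_0$, and hence zero. We treat in turn the odd perturbations, the even competitors with a large second moment, and the remaining even competitors.
\step{1: odd perturbations}
Here $v$ and $\Psi_v$ are imaginary, so $|M_v|\le e^{-\phi}$ by \eqref{e.modulus}, however large $\alpha$ may be. If $\nu_*\ne\delta_0$, then \eqref{e.R2} and Proposition~\ref{p.stab} give
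\begin{equation}\label{e.odd}
\mathcal R(v)\ge\lambda\big(1-\lambda\rho(e^{-\phi})\big)\|v\|^2>0.
\end{equation}
If $\nu_*=\delta_0$, then $\lambda\le1$, and $\mathcal R(v)>0$ because $\|\theta^{\D/2}v\|<\|v\|$.
\step{2: even competitors with a large second moment}
Here $v$ is real, and $\phi':=\phi+\Psi_v=t\Phi_{\nu^\ev}$ is an exponent. By \eqref{e.modulus},
\begin{equation*}
|M_v|\le M:=\int_0^12(1-s)e^{-(1-s)\phi-s\phi'}\ud s,\qquad\text{so}\qquad\mathcal R(v)\le\lambda\big(\lambda\rho(M)-1\big)\|v\|^2.
\end{equation*}
If $\nu_*=\delta_0$, then $\lambda\le1$ and $\phi'(0)>0$, so $\sup M<1$ and $\mathcal R(v)<0$. If $\nu_*\ne\delta_0$ and $\gamma(\phi')\ge\lambda-1$, then $\mathcal R(v)<0$ by Proposition~\ref{p.stab}.
\step{3: the remaining even competitors}
Suppose that $r_1:=\lambda-1-\gamma(\phi')>0$. We show that adding a Gaussian component to $\phi'$ can only increase $\mathcal R$. For $r\in[0,r_1]$, let $v_r:=v+r/(2\lambda)$, and define $\mathcal R(v_r)$ by \eqref{e.R1}; the identity \eqref{e.R2} remains valid. The function
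\begin{equation*}
\phi'_r:=\phi+\Psi_{v_r}=\phi'+\frac r2(1+k^2)
\end{equation*}
is an exponent, and $\gamma_r:=\gamma(\phi_r')=\gamma(\phi')+r\le\lambda-1$. By \eqref{e.second} and \eqref{e.u.props},
\begin{equation*}
2\int\frac{\widehat{\nu_*}}{1+k^2}\ud\varpi=1-\int x^2\ud\nu_*\qquad\text{and}\qquad2\int v_r\ud\varpi=\frac{\gamma_r}\lambda-\int x^2\ud\nu_*.
\end{equation*}
We differentiate \eqref{e.R1}, and then use the bound $|\widehat{\nu_*}e^{-\Psi_{v_r}}|\le e^{-\phi_r'}$ and Lemma~\ref{l.linear}, to find that
\begin{equation*}
2\frac{\mathrm d}{\mathrm dr}\mathcal R(v_r)=1-\frac{\gamma_r}\lambda-2\int\frac{\widehat{\nu_*}e^{-\Psi_{v_r}}}{1+k^2}\ud\varpi\ge\frac{\gamma_r}{1+\gamma_r}-\frac{\gamma_r}\lambda\ge0.
\end{equation*}
Hence $\mathcal R(v)\le\mathcal R(v_{r_1})$. Since $\gamma_{r_1}=\lambda-1$ and $v_{r_1}\ne0$, the argument of Step 2 shows that $\mathcal R(v_{r_1})<0$.
\end{proof}

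\begin{corollary}\label{c.unique}
For all $t>0$ and $\mu\in\M_+$, the map $\Gamma_{t,\mu}$ has exactly one relevant fixed point $\nu_{t,\mu}$, and it is weakly continuous in $(t,\mu)$. If $(p,\mu)$ is not degenerate, there is no other fixed point. We have $\nu_{t,\mu}=\delta_0$ if and only if $(p,\mu)$ is degenerate and $\lambda\le1$.
\end{corollary}

\begin{proof}
If $\nu_1$ and $\nu_2$ are relevant fixed points, Proposition~\ref{p.saddle} gives
\begin{equation*}
\Par_{t,\mu}(\nu_1)\le\Par_{t,\mu}(\nu_1^\ev+\nu_2^\od)\le\Par_{t,\mu}(\nu_2)\le\Par_{t,\mu}(\nu_2^\ev+\nu_1^\od)\le\Par_{t,\mu}(\nu_1).
\end{equation*}
These are all equalities, so $\nu_1=\nu_2$ by the strictness in \eqref{e.saddle}. If $(p,\mu)$ is not degenerate, then a fixed point exists by Lemma~\ref{l.monotone}, and every fixed point differs from $\delta_0$ and is thus relevant. The fixed point equation and the condition \eqref{e.relevant} are preserved under weak limits in $(t,\mu,\nu)$, and $\M_p$ is compact. Approximating $\mu$ by $\mu+\epsilon\delta_1$ gives existence in the degenerate case, and uniqueness then gives continuity. The last claim follows from uniqueness.
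\end{proof}

\section{Convergence of the free energy}\label{s.limit}

In this section we show that the free energy converges to the value of the saddle point, by comparing derivatives in $t$. The first lemma follows the usual scheme \cite{MNS, MX}, in which the posterior is trapped between a local estimator and an estimator that knows the distant labels.

\begin{lemma}\label{l.local}
Suppose that $t>0$ and that $(p,\mu)$ is not degenerate. Then $\langle\sigma_1\sigma_2\rangle$ converges in law to the product of two independent samples from $\nu_{t,\mu}$.
\end{lemma}

\begin{proof}
Queries about pairs $(i,i)$ carry no information, and we discard them. The numbers $Q_{ij}$ of queries about the unordered pairs $\{i,j\}$ are independent Poisson variables with mean $t(N-1)/N$. We link two nodes if some query about them has answer $1$. Let $y_i$ be the posterior mean of $\sigma_i^*$ given only the single-node queries about $i$ and their answers. Among these queries, those with answer $1$ form a Poisson process with intensity $(c+\Delta\sigma_i^*x)\ud\mu(x)$. By the law of large numbers, the others contribute $-\Delta\int x\ud\mu+o(1)$ to $\artanh y_i$. Thus $(\sigma_i^*,y_i)$ converges in law to the pair $(\epsilon^*,\E[\epsilon^*\mid\Pi])$ of \eqref{e.Gamma} with $\eta=\mu$.
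\step{1: the local limit}
Fix $n\ge1$. Given the labels, pairs are linked independently with probability $(t+o(1))(c+\Delta\sigma_i^*\sigma_j^*)/N$, and a pair has two answers equal to $1$ with probability $O(N^{-2})$. By the local convergence of inhomogeneous random graphs \cite[Chapter~3]{vdH}, the labelled balls of radius $n$ around nodes $1$ and $2$ are, with high probability, disjoint trees without repeated links. They converge in law to the first $n$ generations of two independent branching processes, in which a node with label $\epsilon$ has $\mathrm{Poi}(t(c+\Delta\epsilon\epsilon')P^*\{\epsilon'\})$ children with label $\epsilon'$. On these trees we run the recursion
\begin{equation}\label{e.BP}
x_j=\tanh\Big(\artanh y_j-t\Delta\m+\sum_{l\text{ child of }j}\artanh(\theta x_l)\Big).
\end{equation}
For $i\in\{1,2\}$, let $x_i^+$ and $x_i^-$ be the values at the root when the recursion starts at depth $n$ from $x_l=\sigma_l^*$ and from $x_l=\m$ respectively. We set them to zero if the balls are not as described.

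Consider the limit trees, and suppose that at some generation the values $x_l$ have, given the labels, the law that $x$ has given $\epsilon$ in a pair with $x\sim\nu$ and $\E[\epsilon\mid x]=x$. The values at the children of a node with label $\epsilon$ then form a Poisson process with intensity
\begin{equation*}
\sum_{\epsilon'=\pm1}t(c+\Delta\epsilon\epsilon')\frac{1+\epsilon'x}2\ud\nu(x)=t(c+\Delta\epsilon x)\ud\nu(x).
\end{equation*}
So \eqref{e.BP} coincides with \eqref{e.Gamma} for $\eta=\mu+t\nu$. By induction, in the limit, $x_i^\pm$ has law $\nu_n^\pm$ and $\E[\sigma_i^*\mid x_i^\pm]=x_i^\pm$.
\step{2: revealing the distant labels}
Let $S$ be the set of nodes at distance less than $n$ from $\{1,2\}$, and let $\mathcal F$ be generated by the data and the labels outside $S$. Given $\mathcal F$, the law of the labels in $S$ is proportional to
\begin{equation*}
\prod_{i\in S}(1+y_i\sigma_i)\prod_{q:\,G_q=1}\big(c+\Delta z_q(\sigma)\big)\prod_{q:\,G_q=0}\Big(1-\frac{c+\Delta z_q(\sigma)}N\Big),
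\end{equation*}
where $q$ ranges over the pair queries meeting $S$, and $\sigma=\sigma^*$ outside $S$. By Chernoff's bound and a union bound, with high probability and uniformly over all nodes $i$,
\begin{equation*}
\max_jQ_{ij}\le\log N,\qquad\frac1N\sum_jQ_{ij}=t+o(1),\qquad\frac1N\sum_jQ_{ij}\sigma_j^*=t\m+o(1).
\end{equation*}
The size of the balls is tight. The last product is therefore proportional to $\exp(-t\Delta\m\sum_{i\in S}\sigma_i+o(1))$, uniformly over $\sigma$. Up to a vanishing error in total variation, the conditional law is thus a product of two Ising measures on trees, whose root means are computed by \eqref{e.BP}. Hence, in $L^2$,
\begin{equation*}
\E[\sigma_i^*\mid\mathcal F]=x_i^++o(1)\qquad\text{and}\qquad\E[\sigma_1^*\sigma_2^*\mid\mathcal F]=x_1^+x_2^++o(1).
\end{equation*}
\step{3: conclusion}
Since $x_i^-$ is a function of the data, $\E x_i^+x_i^-=\E\sigma_i^*x_i^-+o(1)$. By Step 1,
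\begin{equation*}
\lim_{N\to+\infty}\E(x_i^+-x_i^-)^2=\int x^2\ud\nu_n^+-\int x^2\ud\nu_n^-=:d_n.
\end{equation*}
Conditioning on the data and using Jensen's inequality gives
\begin{equation*}
\limsup_{N\to+\infty}\E\big(\langle\sigma_1\sigma_2\rangle-x_1^-x_2^-\big)^2\le4d_n.
\end{equation*}
By Lemma~\ref{l.monotone} and Corollary~\ref{c.unique}, both $\nu_n^+$ and $\nu_n^-$ converge to $\nu_{t,\mu}$. Letting $n$ tend to infinity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.saddle}]
We take $\nu_*:=\nu_{t,\mu}$. Proposition~\ref{p.saddle} gives \eqref{e.saddle}, which shows that both variational expressions in \eqref{e.formula} equal $\Par_{t,\mu}(\nu_*)$. It remains to identify the limit.

Suppose first that $(p,\mu)$ is not degenerate, and write $\nu_t:=\nu_{t,\mu}$. By \eqref{e.der}, Lemma~\ref{l.local} and dominated convergence,
\begin{equation}\label{e.integral}
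\lim_{N\to+\infty}\bar F_N(t,\mu)=\psi(\mu)+\frac12\int_0^tB(\nu_s,\nu_s)\ud s.
\end{equation}
Let $f(t):=\Par_{t,\mu}(\nu_t)$, which tends to $\psi(\mu)$ as $t\to0$. For $s,t>0$, the inequalities \eqref{e.saddle} imply
\begin{equation*}
(\Par_{s,\mu}-\Par_{t,\mu})(\nu_t^\ev+\nu_s^\od)\le f(s)-f(t)\le(\Par_{s,\mu}-\Par_{t,\mu})(\nu_s^\ev+\nu_t^\od).
\end{equation*}
The derivative
\begin{equation*}
\partial_t\Par_{t,\mu}(\nu)=B(P^*,\nu)-\int\chi_k(\m)e^{-\Phi_{\mu+t\nu}}\Phi_\nu\,w\ud k-\frac12B(\nu,\nu)
\end{equation*}
is jointly continuous in $(t,\nu)$ along weakly convergent sequences with bounded total variation and non-negative even part. By \eqref{e.B.hat}, it equals $\frac12B(\nu,\nu)$ when $\nu$ is a fixed point. Since $s\mapsto\nu_s$ is continuous, we deduce that $f'(t)=\frac12B(\nu_t,\nu_t)$. The right side of \eqref{e.integral} is therefore $f(t)$.

If $(p,\mu)$ is degenerate, we apply this result to $\mu+\epsilon\delta_1$ and let $\epsilon$ tend to zero, using the Lipschitz bound in \eqref{e.der} and the continuity in Corollary~\ref{c.unique}.
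\end{proof}

\section{Range of validity of the supremum formula}\label{s.sup}

In this section we prove Theorem~\ref{t.sup}. The odd perturbations in \eqref{e.saddle} increase the functional, but they may destroy positivity. We first show that, when $\nu_{t,\mu}\ne\delta_0$, one of them can be approximated by perturbations that stay in $\M_p$.

\begin{proposition}\label{p.not.max}
If $t>0$ and $\nu:=\nu_{t,\mu}\ne\delta_0$, then there is a bounded function $\xi$ such that, for all small $\epsilon>0$, the measure $(1+\epsilon\xi)\nu$ belongs to $\M_p$ and $\Par_{t,\mu}((1+\epsilon\xi)\nu)>\Par_{t,\mu}(\nu)$.
\end{proposition}

\begin{proof}
Let $\mathcal H$ be the closed real span of the $p_n$. Let $\mathcal A\subset\mathcal H$ be the subspace of vectors $\theta^{\D/2}u_{\xi\nu}$, where $\xi$ is bounded, real and orthogonal to $1$ and $x$ in $L^2(\nu)$.

We claim that $\mathcal A$ is dense in $\mathcal H$. Let $z=\sum z_np_n\in\mathcal H$ be orthogonal to $\mathcal A$. By \eqref{e.u}, the function
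\begin{equation*}
F(x):=(z,\theta^{\D/2}u_x)=\frac12\sum_{n\ge0}z_n\theta^{n/2}x^{n+2}
\end{equation*}
is analytic for $|x|<\theta^{-1/2}$. It is orthogonal in $L^2(\nu)$ to every $\xi$ as above, so it agrees with an affine function on the support of $\nu$. This support is infinite, because $\nu$ is the law of \eqref{e.Gamma} with $\eta=\mu+t\nu$, and the sum there is a non-zero compound Poisson variable. Hence $F$ is affine and $z=0$.

For $v\in\mathcal A$ and $\epsilon$ small, we have $|M_{\epsilon v}|\le1$. By \eqref{e.R2} and dominated convergence,
\begin{equation*}
\lim_{\epsilon\to0}\epsilon^{-2}\mathcal R(\epsilon v)=\mathcal Q(v):=\lambda^2\int\widehat\nu\,(\theta^{\D/2}v)^2\ud\varpi-\lambda\int v^2\ud\varpi.
\end{equation*}
The form $\mathcal Q$ is real and continuous on $\mathcal H$. Since $p_1$ is imaginary, we have $\mathcal Q(p_1)>0$ as in \eqref{e.odd}. By density, $\mathcal Q(v)>0$ for some $v\in\mathcal A$, and the corresponding $\xi$ has the required properties.
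\end{proof}

From now on $(p,\mu)$ is degenerate. Lemma~\ref{l.expansion} at the fixed point $\delta_0$ gives, for every $\nu\in\M_{1/2}$,
\begin{equation}\label{e.trivial}
\Par_{t,\mu}(\nu)-\Par_{t,\mu}(\delta_0)=\Xi_\nu(t)-\frac{tc}2\iint\Lambda(\theta xy)\ud\nu(x)\ud\nu(y),
\end{equation}
where $\Xi_\nu(t):=\int(e^{-t\Phi_\nu}-1+t\Phi_\nu)w\ud k$. Notice that $\Xi_\nu(0)=\Xi_\nu'(0)=0$. We will use Taylor's formula in the form
\begin{equation}\label{e.taylor}
\Lambda(u)=u^2\int_0^1\frac{1-s}{1+su}\ud s.
\end{equation}

\begin{lemma}\label{l.Xi}
Let $C_\theta:=1$ if $\theta\le1/2$, and $C_\theta:=4$ otherwise. For all $\nu\in\M_{1/2}$ and $t\ge0$,
\begin{equation*}
0\le\Xi_\nu''(t)\le\frac{C_\theta\,c}{t_0}\iint\Lambda(\theta xy)\ud\nu(x)\ud\nu(y).
\end{equation*}
\end{lemma}

\begin{proof}
We compute $\Xi_\nu''(t)$, compare it with its value at $t=0$, and then bound that value.
\step{1: computing the second derivative}
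Let $X$ have law $\Gamma(t\nu)$, so that $X$ is centered and $|X|<1$. By Lemma~\ref{l.transform} and \eqref{e.u.props},
\begin{equation*}
\Xi_\nu''(t)=c^2\iint\E\,h(X,\theta y,\theta y')\ud\nu(y)\ud\nu(y'),\qquad h(x,z,z'):=2\int\chi_k(x)u_zu_{z'}\ud\varpi.
\end{equation*}
We have
\begin{equation*}
h(x,z,z')=(1+xz)(1+xz')\,\Lambda\Big(\frac{(1-x^2)zz'}{(1+xz)(1+xz')}\Big).
\end{equation*}
Indeed, both sides vanish to second order at $z=0$ and at $z'=0$. Moreover, $\partial_z^2\partial_{z'}^2$ maps each of them to $2(1-x^2)^2(1+xz+xz'+zz')^{-3}$; for the left side this follows from $\partial_z^2u_z=e_z$ and \eqref{e.coherent}. In particular, $\Xi_\nu''\ge0$.
\step{2: comparison with $t=0$}
We show that $\E\,h(X,z,z')\le C_\theta\Lambda(zz')$ whenever $|z|,|z'|\le\theta$. With $u:=zz'$, formula \eqref{e.taylor} gives
\begin{equation*}
h(x,z,z')=u^2\int_0^1(1-s)\frac{(1-x^2)^2}{D_s(x)}\ud s,\qquad D_s(x):=(1+xz)(1+xz')+s(1-x^2)u.
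\end{equation*}
The inequality $D_s(x)\ge(1-|x|)^2D_s(0)$ is affine in $s$. It is clear at $s=0$, and it holds at $s=1$ because $|z+z'|\le1+u$. Hence $h(x,z,z')\le4h(0,z,z')=4\Lambda(u)$.

Suppose now that $\theta\le1/2$, and let $b:=(z+z')/(1+su)$. We have $|b|\le1$, by the bound $|z+z'|\le1$ if $u\ge0$, and by $|z+z'|\le1+u$ if $u<0$. The cubic polynomial $(1-bx)D_s(x)/D_s(0)$ has the form $1-x^2L(x)$ with $L$ affine. It is non-negative at $x=\pm1$, so $L\le1$ on $[-1,1]$. It is therefore at least $1-x^2\ge(1-x^2)^2$ on this interval, that is,
\begin{equation*}
\frac{(1-x^2)^2}{D_s(x)}\le\frac{1-bx}{D_s(0)}.
\end{equation*}
As $X$ is centered, this gives $\E\,h(X,z,z')\le\Lambda(u)$.
\step{3: comparing the two kernels}
It remains to show that $\Lambda(\theta^2z)\le\Lambda(\theta z)/(ct_0)$ for $z\in[-1,1]$. The positive function
\begin{equation*}
J(u):=\frac{\Lambda(u)}{u\Lambda'(u)}=1+\frac1u-\frac1{\log(1+u)},
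\end{equation*}
extended continuously at the origin, is non-decreasing because $(1+u)\log^2(1+u)\le u^2$. Hence
\begin{equation*}
\log\frac{\Lambda(\theta u)}{\Lambda(u)}=-\int_\theta^1\frac{\mathrm ds}{sJ(su)}
\end{equation*}
is non-decreasing in $u$. Comparing $u=\theta z$ with $u=\theta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.sup}]
For degenerate $(p,\mu)$, let $\mathcal T$ be the set of $t>0$ for which $\delta_0$ maximizes $\Par_{t,\mu}$ over $\M_{1/2}$. By \eqref{e.trivial}, this set does not depend on $\mu$. Integrating the upper bound in Lemma~\ref{l.Xi} twice shows that it contains $(0,t_0/C_\theta]$. The lower bound shows that each continuous function $t\mapsto\Xi_\nu(t)/t$ is non-decreasing, so $\mathcal T$ is an interval, closed in $(0,+\infty)$.

To bound $\mathcal T$ from above, consider the centered measure
\begin{equation*}
\nu_\epsilon:=\frac{\epsilon\delta_1+\delta_{-\epsilon}}{1+\epsilon}.
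\end{equation*}
As $\epsilon\to0$, the function $\Phi_{\nu_\epsilon}/\epsilon$ converges pointwise to $\Phi_{\delta_1}$, and it is bounded by a multiple of $1+k^2$. By \eqref{e.trivial}, \eqref{e.u.props} and dominated convergence,
\begin{equation*}
\lim_{\epsilon\to0}\frac{\Par_{t,\mu}(\nu_\epsilon)-\Par_{t,\mu}(\delta_0)}{\epsilon^2}=\frac{tc}2\big(tc\Lambda(\theta^2)-\Lambda(\theta)\big),
\end{equation*}
which is positive for $t>t_0$. Thus $\mathcal T=(0,t_*]$ with $t_0/C_\theta\le t_*\le t_0$. By \eqref{e.taylor}, the function $\Lambda(u)/u^2$ is strictly decreasing, so $t_0<1/(c\theta^2)=c/\Delta^2$.

By Theorem~\ref{t.saddle}, the identity \eqref{e.sup} holds if and only if $\nu_{t,\mu}$ maximizes $\Par_{t,\mu}$ over $\M_p$. If $(p,\mu)$ is degenerate and $\lambda\le1$, then $\nu_{t,\mu}=\delta_0$, and this happens exactly when $t\le t_*$. In all other cases $\nu_{t,\mu}\ne\delta_0$, and Proposition~\ref{p.not.max} shows that it is not a local maximum.
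\end{proof}

\begin{remark}\label{r.theta}
The equality $t_*=t_0$ fails when $\theta$ is close to $1$. For fixed $\nu$, the right side of \eqref{e.trivial} is a continuous function of $(\theta,tc)\in(0,1]\times(0,+\infty)$. At the point $(1,1)$ and for $\nu=\nu_\epsilon$, it equals
\begin{equation*}
\int\Big(e^{-A}-1+A-\frac{A^2}2\Big)w\ud k,\qquad A:=1-\widehat{\nu_\epsilon}.
\end{equation*}
Since $A/\epsilon\to1+ik$, this is equivalent to $-\frac{\epsilon^3}6\int(1-3k^2)w\ud k$ as $\epsilon\to0$. We have $\int(1+k^2)w\ud k=1$, and $\int(1-k^2)w\ud k=\Lambda(1)=2\log2-1$ by \eqref{e.u.props}. Hence $\int(1-3k^2)w\ud k=4\log2-3<0$. For a small fixed $\epsilon$, the quantity \eqref{e.trivial} is therefore positive in a neighborhood of $(1,1)$. This neighborhood contains $(\theta,ct_0)$ when $\theta$ is close to $1$.
\end{remark}

\end{document}
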